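# Exact Conditions for Equivalence of Stability Notions in Discrete-Time Linear Systems Determined by a Stationary Markov Process, and Necessity of the i.i.d. Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic, exponential and quadratic stability in the second moment coincide for linear systems determined by an i.i.d. process. This paper asks how much dependence each equivalence tolerates. For a stationary Markov process and a system with finite second moments, exponential stability is shown to hold if and only if the system is asymptotically stable and its growth rate along paths confined to rare sets is less than one. No irreducibility, transition density or bound on the coefficients is assumed. Consequently, the two notions coincide for all bounded systems exactly when a persistence index of the Markov process vanishes. For scalar Gaussian first-order autoregressive noise with correlation $\alpha\ne0$, they coincide whenever the coefficient matrix has a moment of order $2(1+|\alpha|)/(1-|\alpha|)$, and no smaller order suffices. Finally, for an arbitrary stationary process, exponential and quadratic stability are shown to coincide for all bounded systems if and only if the process is i.i.d.

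## I. Introduction

Hosoe and Hagiwara [1] studied the system $x_{k+1}=A(\xi_k)x_k$ with an independent and identically distributed (i.i.d.) process $\xi$ and square integrable coefficients. They proved that its asymptotic, exponential and quadratic stability in the second moment are equivalent. This is what makes a single Lyapunov inequality a lossless tool for analysis and synthesis; see [2] for a recent development.

Queue lengths, channel gains and sampling intervals, however, are usually correlated in time. It was noted in [1] that stationarity and ergodicity cannot replace independence. This leaves open the question of what can. We answer it through two indices of the process.

The first index, $\sigma\in[0,1]$, measures how easily the process stays in a set of small probability. For a stationary Markov process, asymptotic stability implies exponential stability for all systems with $\|A\|\le a$ if $a^2\sigma<1$. The implication fails, already for a scalar system, if $a^2\sigma>1$. Behind this threshold is a necessary and sufficient condition for each individual system, whose coefficients may be unbounded.

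The second index, $\mathcal L\in[1,\infty]$, measures how much the past reveals about the next value. For any stationary process, all systems whose products decay at the rate $\gamma$ under arbitrary switching are quadratically stable if $\gamma^2\mathcal L<1$. Some are not if $\gamma^2\mathcal L>1$. Since $\mathcal L=1$ only for i.i.d. processes, this gives a converse of the equivalence theorem in [1].

The closest earlier results are the following. For finite Markov chains, asymptotic and exponential stability are equivalent and are characterized by mode-dependent Lyapunov matrices [3], [4]. The notions are known to separate for some countable chains [4]. Markov processes on Borel spaces with essentially bounded coefficients are treated in [5], and general processes with essentially bounded conditional moments in [6]. The Lyapunov conditions there concern stability that is uniform over the initial distribution or the past of the process. Such uniformity excludes even $A(\xi_k)=\epsilon\xi_k$ with correlated Gaussian autoregressive noise. We keep the definitions of [1], in which the expectation is taken under the stationary law.

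The idea of comparing a growth rate with a growth rate "at infinity" is not new. It underlies strong positive recurrence of countable Markov shifts [7], [8] and quasi-compactness criteria for positive operators [9], [10]. Those theories work with a countable state space or with a function space on which the relevant operator is bounded. Our argument needs neither, and it applies to matrix products. It rests on an inequality stating that second moments are submultiplicative on average. Its use resembles that of differential inequalities in percolation [11]. Our construction for the second index extends the rank-one examples that separate the joint spectral radius from its ellipsoidal approximation [12], [13].

Section II describes the systems and stability notions. Sections III and IV deal with the two equivalences. Section V evaluates the conditions for Gaussian processes and reversible chains, and Section VI gives examples.

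We write $\mathbf N_0$ for the non-negative integers and $\mathbf S^{n\times n}_+$ for the positive definite matrices. The symbol $\|\cdot\|$ denotes the Euclidean or induced norm, $\rho(\cdot)$ the spectral radius, and $1_D$ the indicator of $D$. For an event $C$, $E[X;C]$ means $E[X1_C]$. All sets and mappings are Borel.

## II. Stability of Discrete-Time Linear Systems with Stationary Stochastic Dynamics

### A. Systems with Stationary Stochastic Dynamics

Consider
$$x_{k+1}=A(\xi_k)x_k\quad(k\in\mathbf N_0),\tag{1}$$
where $A:\Xi\to\mathbf R^{n\times n}$ and $x_0$ is deterministic.

**Assumption 1.** The process $\xi=(\xi_k)_{k\in\mathbf Z}$ is strictly stationary and takes values in a standard Borel space $\Xi$.

Negative times are only a convenience, since every one-sided stationary process on such a space has a two-sided extension. We denote the distribution of $\xi_0$ by $\pi$ and put
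$$\Phi(i,j)=A(\xi_{j-1})\cdots A(\xi_i),\qquad \Phi(i,i)=I,$$
$$W(i,j)=\|\Phi(i,j)\|^2,\qquad z_k=E[W(0,k)],\qquad S_N=\sum_{k=0}^{N-1}z_k .$$

**Assumption 2.** $z_k<\infty$ for every $k\in\mathbf N_0$.

This says only that the second moments of the state exist. For an i.i.d. process it is the square integrability assumed in [1]. It holds automatically if the system is *bounded*, that is, if $\sup_s\|A(s)\|<\infty$.

### B. Stability Notions

The following notions are those of [1].

**Definition 1 (Asymptotic Stability).** System (1) is asymptotically stable if $E[\|x_k\|^2]\le C\|x_0\|^2$ for some $C$ and all $k,x_0$, and $E[\|x_k\|^2]\to0$ for all $x_0$.

**Definition 2 (Exponential Stability).** System (1) is exponentially stable if $E[\|x_k\|^2]\le C\lambda^{2k}\|x_0\|^2$ for some $C$, some $\lambda\in(0,1)$ and all $k,x_0$.

**Definition 3 (Quadratic Stability).** System (1) is quadratically stable if there are $P\in\mathbf S^{n\times n}_+$ and $\lambda\in(0,1)$ such that
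$$E[x_{k+1}^TPx_{k+1}]\le\lambda^2E[x_k^TPx_k]\quad(\forall k\in\mathbf N_0,\ \forall x_0).$$

Quadratic stability implies exponential stability, which implies asymptotic stability. With the standard basis $e_i$, we have $E[\|x_k\|^2]\le z_k\|x_0\|^2$ and $z_k\le\sum_iE[\|\Phi(0,k)e_i\|^2]$. Hence, under Assumption 2, asymptotic stability means $z_k\to0$, and exponential stability means $\limsup_k z_k^{1/k}<1$.

## III. Equivalence between Asymptotic Stability and Exponential Stability

### A. Growth on Rare Sets

For $D\subset\Xi$, let
$$z_k(D)=E[W(0,k);\ \xi_0,\ldots,\xi_{k-1}\in D],\qquad z_0(D)=1 .$$
We define the *essential growth rate* of the system and the *persistence index* of the process by
$$\rho_{\rm e}(A)=\lim_{\delta\downarrow0}\ \sup_{\pi(D)\le\delta}\ \limsup_{k\to\infty}z_k(D)^{1/k},\tag{2}$$
$$\sigma=\lim_{\delta\downarrow0}\ \sup_{\pi(D)\le\delta}\ \limsup_{k\to\infty}\Pr(\xi_0,\ldots,\xi_{k-1}\in D)^{1/k}.\tag{3}$$
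Only paths that never leave $D$ enter these quantities. The bound in (2) is not required to be uniform in $D$, but uniformity follows.

**Lemma 1.** Suppose Assumptions 1 and 2 hold and $\rho_{\rm e}(A)<1$. Then there are $\delta\in(0,1]$ and finite numbers $b_l$ such that
$$z_l(D)\le b_l\quad(\forall l\in\mathbf N_0,\ \pi(D)\le\delta),\qquad\limsup_{l\to\infty}b_l^{1/l}<1.\tag{4}$$

*Proof:* Take $\kappa\in(\rho_{\rm e}(A),1)$ and $\delta_0\in(0,1]$ such that $\limsup_k z_k(D)^{1/k}<\kappa$ whenever $\pi(D)\le\delta_0$. We claim that there is $j\ge1$ for which
$$z_l(D)\le\kappa^l\quad(\forall l\ge j,\ \pi(D)\le2^{-j}\delta_0).$$
Otherwise, for each $j\ge1$ there are $l_j\ge j$ and $D_j$ with $\pi(D_j)\le2^{-j}\delta_0$ and $z_{l_j}(D_j)>\kappa^{l_j}$. Their union $D$ satisfies $\pi(D)\le\delta_0$ and $z_{l_j}(D)>\kappa^{l_j}$ for all $j$, a contradiction.

With such a $j$, take $\delta=2^{-j}\delta_0$, $b_l=z_l$ for $l<j$, and $b_l=\kappa^l$ for $l\ge j$. ∎

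### B. Submultiplicativity on Average

In the i.i.d. case, $z_{s+t}\le z_sz_t$, so one small value of $z_k$ forces exponential decay. For a Markov process this inequality can fail even with a constant factor. The next lemma provides a substitute. The idea is to cut each product only at times when the expected sizes of the outer factors are moderate.

**Lemma 2.** Suppose Assumptions 1 and 2 hold, $\xi$ is Markov, and (4) holds with $\delta\in(0,1]$. Put
$$K=\frac4{\delta^2}\sum_{l=0}^\infty(l+1)b_l .\tag{5}$$
Then, for all $N,N'\ge1$,
$$\sum_{s=0}^{N-1}\sum_{t=0}^{N'-1}z_{s+t}\le K\,S_N\,S_{N'}.\tag{6}$$

*Proof:* Take non-negative functions on $\Xi$ such that
$$f_i(\xi_{-1})=E[W(-i,0)\mid\xi_{-1}],\qquad g_j(\xi_0)=E[W(0,j)\mid\xi_0],$$
with $f_0=g_0=1$. The sums $f=\sum_{i<N}f_i$ and $g=\sum_{j<N'}g_j$ have $\pi$-integrals $S_N$ and $S_{N'}$. By Markov's inequality, the set
$$D=\{f>2S_N/\delta\}\cup\{g>2S_{N'}/\delta\}$$
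satisfies $\pi(D)\le\delta$.

Put $\tilde f_0=\tilde g_0=1$, and put $\tilde f_i=f_i1_{D^c}$ and $\tilde g_j=g_j1_{D^c}$ for $i,j\ge1$. Since $S_N,S_{N'}\ge1$, we have everywhere on $\Xi$
$$\sum_{i<N}\tilde f_i\le\frac{2S_N}\delta,\qquad\sum_{j<N'}\tilde g_j\le\frac{2S_{N'}}\delta.\tag{7}$$

Fix $s<N$ and $t<N'$. For each sample path, take the largest integer interval $[i,i+l)$, possibly empty, such that
$$0\le i\le s\le i+l\le s+t,\qquad \xi_i,\ldots,\xi_{i+l-1}\in D.$$
Put $j=s+t-i-l$. Then $i<N$ and $j<N'$. By maximality, the path belongs to the event $C_{ilj}$ defined by the following three conditions:

- $\xi_i,\ldots,\xi_{i+l-1}\in D$;
- $i=0$ or $\xi_{i-1}\notin D$;
- $j=0$ or $\xi_{i+l}\notin D$.

A given triple $(i,l,j)$ can arise from at most $l+1$ pairs $(s,t)$. Submultiplicativity of the norm therefore bounds the left-hand side of (6) by
$$\sum_{l\ge0}(l+1)\sum_{i<N}\sum_{j<N'}E[W(0,i)\,W(i,i+l)\,W(i+l,i+l+j);\ C_{ilj}].\tag{8}$$

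In each expectation, shift time by $-i$ and condition on $(\xi_{-1},\ldots,\xi_l)$. By the Markov property, $W(-i,0)$ and $W(l,l+j)$ are then conditionally independent, with conditional expectations $f_i(\xi_{-1})$ and $g_j(\xi_l)$. The expectation in (8) thus equals
$$E[\tilde f_i(\xi_{-1})\,W(0,l)\,\tilde g_j(\xi_l);\ \xi_0,\ldots,\xi_{l-1}\in D].$$
By (7), its sum over $i$ and $j$ is at most $4\delta^{-2}S_NS_{N'}z_l(D)$. Now (4) gives (6). ∎

Inequality (6) yields a stability test over a finite horizon.

**Lemma 3.** Under the hypotheses of Lemma 2, system (1) is exponentially stable if and only if
$$KS_N<N\quad\text{for some }N\ge1.\tag{9}$$

*Proof:* Exponential stability makes $S_N$ bounded, so (9) holds.

Conversely, let $N$ satisfy (9) and let $N'>N$. Each $z_k$ with $N\le k<N'$ appears $N$ times on the left-hand side of (6). Hence $N(S_{N'}-S_N)\le KS_NS_{N'}$. Since $S_{N'}$ is finite,
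$$S_{N'}\le\frac{S_N}{1-KS_N/N},$$
and therefore $\sum_kz_k<\infty$.

Now replace $A$ by $\theta A$ with $\theta>1$. This replaces $z_k$ by $\theta^{2k}z_k$, and we may replace $b_l$ by $\theta^{2l}b_l$. For $\theta$ close to one, (4) and the strict inequality (9) remain true. Hence $\sum_k\theta^{2k}z_k<\infty$, which is exponential stability. ∎

### C. Exact Condition for a Given System

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $\xi$ is Markov. Then the following three conditions are equivalent.

1. System (1) is exponentially stable.
2. System (1) is asymptotically stable and $\rho_{\rm e}(A)<1$.
3. $\rho_{\rm e}(A)<1$, and there is $P:\Xi\to\mathbf S^{n\times n}_+$ with $E[\|P(\xi_0)\|]<\infty$ such that
$$P(\xi_0)-E[A(\xi_0)^TP(\xi_1)A(\xi_0)\mid\xi_0]\ge I\quad\text{a.s.}\tag{10}$$

*Proof:* 1⇒3: Since $z_k(D)\le z_k$, we have $\rho_{\rm e}(A)<1$. The matrix
$$P(\xi_0)=\sum_{k\ge0}E[\Phi(0,k)^T\Phi(0,k)\mid\xi_0]$$
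is integrable and at least $I$. By the Markov property, it satisfies (10) with equality.

3⇒2: The Markov property and (10) give
$$E[x_{k+1}^TP(\xi_{k+1})x_{k+1}]+E[\|x_k\|^2]\le E[x_k^TP(\xi_k)x_k].$$
Hence $\sum_kE[\|x_k\|^2]\le x_0^TE[P(\xi_0)]x_0$, and the system is asymptotically stable.

2⇒1: Lemma 1 provides (4). Since $z_k\to0$, we have $S_N/N\to0$, so Lemma 3 applies. ∎

If $\xi$ is i.i.d., then $z_k(D)\le E[\|A(\xi_0)\|^2;\xi_0\in D]^k$, so that $\rho_{\rm e}(A)=0$. If $\Xi$ is finite, all sufficiently rare sets are null, and again $\rho_{\rm e}(A)=0$. Theorem 1 thus contains the equivalence of asymptotic and exponential stability in [1], as well as that for stationary finite chains. It also applies to a function of a Markov process, with (2) evaluated for the underlying process.

### D. Exact Condition on the Process

**Theorem 2.** Suppose Assumption 1 holds, and let $a>0$.

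1. Suppose $\xi$ is Markov and $a^2\sigma<1$. Then asymptotic and exponential stability are equivalent for all systems with $\|A(\cdot)\|\le a$. Both are equivalent to (9), with a constant $K$ that depends only on $\xi$ and $a$.
2. Suppose $a^2\sigma>1$. Let $\epsilon_k>0$ satisfy $\epsilon_k\to0$ and $\epsilon_k^{1/k}\to1$. Then there is a scalar system with $0<A(\cdot)\le a$ that satisfies $z_k\le\epsilon_k$ for all $k\ge1$ but is not exponentially stable.

*Proof:* 1) The constant scalar system $A\equiv a$ has essential growth rate $a^2\sigma<1$. Apply Lemma 1 to it. The resulting $\delta$ and $b_l$ satisfy (4) for every system with $\|A(\cdot)\|\le a$, of any dimension. The assertions follow from Lemma 3, since asymptotic stability implies (9).

2) Note that $a>1$. Write $z_k[A]$ to display the system, and put
$$h(A)=\sup_{k\ge1}z_k[A]/\epsilon_k .$$
Choose $a_0\in(0,1)$ with $a_0^{2k}\le\epsilon_k/2$ for all $k\ge1$. Suppose, for a contradiction, that every scalar $A$ with $a_0\le A\le a$ and $h(A)\le1$ is exponentially stable.

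Starting from $A_0\equiv a_0$, we construct $A_0\le A_1\le\cdots\le a$ and integers $k_j\ge j$ such that
$$h(A_j)<1,\qquad z_{k_j}[A_j]\ge\epsilon_{k_j}/2\quad(j\ge1).\tag{11}$$
Given $A_{j-1}$, choose $\beta$ with $\max\{h(A_{j-1}),1/2\}<\beta<1$. Since $a^2\sigma>1$, there is a set $D$ for which $a^{2k}\Pr(\xi_0,\ldots,\xi_{k-1}\in D)$ is unbounded in $k$ and $\pi(D)$ is so small that
$$z_k[A_{j-1}]+ka^{2k}\pi(D)<\beta\epsilon_k\quad(1\le k<j).\tag{12}$$

For $t\in[0,1]$, let $A^{(t)}$ equal $A_{j-1}^{1-t}a^t$ on $D$ and $A_{j-1}$ elsewhere. Each $z_k[A^{(t)}]$ is continuous and non-decreasing in $t$. Moreover, $h(A^{(0)})<\beta$ and $h(A^{(1)})=\infty$. Hence there is a largest $t_*$ with $h(A^{(t_*)})\le\beta$, and $t_*<1$.

By our supposition, $A^{(t_*)}$ is exponentially stable, so $z_k[A^{(t_*)}]/\epsilon_k$ decays exponentially. For $t>t_*$ we have
$$z_k[A^{(t)}]\le(a/a_0)^{2k(t-t_*)}z_k[A^{(t_*)}].$$
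It follows that $\beta<h(A^{(t)})<1$ for $t$ slightly larger than $t_*$. Take such an $A^{(t)}$ as $A_j$, and choose $k_j\ge1$ with $z_{k_j}[A_j]>\beta\epsilon_{k_j}$. The left-hand side of (12) is an upper bound of $z_k[A_j]$, so $k_j\ge j$. This proves (11).

Let $A_\infty=\lim_jA_j$. Monotone convergence gives $h(A_\infty)\le1$, while $z_{k_j}[A_\infty]\ge\epsilon_{k_j}/2$ for all $j$. Thus $A_\infty$ is not exponentially stable, a contradiction. ∎

**Corollary 1.** For a stationary Markov process, asymptotic and exponential stability are equivalent for all bounded systems if and only if $\sigma=0$.

Taking a summable $\epsilon_k$ in Theorem 2 shows that the Lyapunov inequality (10) alone does not ensure exponential stability when $a^2\sigma>1$.

The same threshold governs robustness. If $\xi$ is Markov and $a^2\sigma<1$, exponential stability within the class $\|A(\cdot)\|\le a$ survives all perturbations that are small enough in probability. This is because (9) is strict and involves finitely many moments. If $a^2\sigma>1$, the zero system is a limit in probability of unstable systems of the form $a1_D$.

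## IV. Equivalence between Exponential Stability and Quadratic Stability

In this section, $\xi$ is an arbitrary stationary process.

### A. Lyapunov Matrices with Finite Memory

We treat constant and mode-dependent Lyapunov matrices together. Fix $r\in\mathbf N_0$ and a mapping $c$ from $\Xi$ to a finite set, and put
$$y_k=(c(\xi_{k-r}),\ldots,c(\xi_{k-1})).$$
Let $\mathcal Y$ be the set of values that $y_0$ takes with positive probability. We call (1) *$y$-quadratically stable* if there are $P(y)\in\mathbf S_+^{n\times n}$ $(y\in\mathcal Y)$ and $\lambda\in(0,1)$ such that
$$E[x_{k+1}^TP(y_{k+1})x_{k+1}]\le\lambda^2E[x_k^TP(y_k)x_k]\quad(\forall k\in\mathbf N_0,\ \forall x_0).\tag{13}$$
This implies exponential stability. For $r=0$, the word $y_k$ is empty and (13) is Definition 3.

For $y\in\mathcal Y$ and $B\subset\Xi$, let $m_y(B)$ be the essential supremum of $\Pr(\xi_0\in B\mid\xi_{-1},\xi_{-2},\ldots)$ on the event $\{y_0=y\}$. Write $ys$ for the value of $y_1$ when $y_0=y$ and $\xi_0=s$.

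We consider finite partitions $\mathcal B$ of $\Xi$ on whose cells $c$ is constant, so that $yB$ is defined for $B\in\mathcal B$. If $m_y(B)>0$, then $yB\in\mathcal Y$. Define matrices indexed by $\mathcal Y$, and the second index, by
$$M_{\mathcal B}(y,y')=\sum_{B\in\mathcal B:\ yB=y'}m_y(B),\qquad\mathcal L=\sup_{\mathcal B}\rho(M_{\mathcal B}).\tag{14}$$
For $r=0$, $\log\mathcal L$ is the maximal leakage [14] from the past to $\xi_0$. For example, a finite irreducible chain with transition probabilities $p_{ij}$ then has $\mathcal L=\sum_j\max_ip_{ij}$.

**Lemma 4.** Under Assumption 1, the following statements hold.

1. $\mathcal L\ge1$, with equality if and only if the conditional distribution of $\xi_0$ given the past depends only on $y_0$.
2. If $\mathcal L<\infty$, there are finite measures $\mu_y\ge m_y$, concentrated on $\{s:ys\in\mathcal Y\}$, such that the matrix $M(y,y')=\mu_y(\{s:ys=y'\})$ has spectral radius $\mathcal L$.

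*Proof:* The stochastic matrix $R(y,y')=\Pr(y_1=y'\mid y_0=y)$ has a positive stationary vector. It is therefore a direct sum of irreducible matrices. Also, $M_{\mathcal B}\ge R$ entrywise, with the same zero pattern.

By the Perron–Frobenius theorem, $\rho(M_{\mathcal B})\ge1$, with equality exactly when $M_{\mathcal B}=R$. This happens for all $\mathcal B$ exactly when each essential supremum $m_y(B)$ equals the mean $\Pr(\xi_0\in B\mid y_0=y)$. This proves 1).

For 2), let $\mu_y(B)$ be the supremum of $\sum_jm_y(B_j)$ over finite partitions of $B$. It is superadditive on disjoint sets by definition, and it inherits countable subadditivity from $m_y$. Hence it is a measure, and it vanishes on $\{s:ys\notin\mathcal Y\}$.

The matrices $M_{\mathcal B}$ increase to $M$ under refinement. Every positive entry of $M_{\mathcal B}$ lies on a cycle whose other entries are bounded below by positive entries of $R$. Thus $\mathcal L<\infty$ makes $M$ finite, and $\rho(M)=\mathcal L$ by continuity. ∎

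### B. Threshold for Quadratic Stability

We say that $A$ has *product rate* $\gamma$ if there is $C$ such that
$$\|A(s_k)\cdots A(s_1)\|\le C\gamma^k\quad(\forall k\ge1,\ \forall s_1,\ldots,s_k\in\Xi).$$
For $\gamma<1$, such a system is bounded and is exponentially stable under every process.

**Theorem 3.** Suppose Assumption 1 holds, and let $\gamma\in(0,1)$.

1. If $\gamma^2\mathcal L<1$, every system with product rate $\gamma$ is $y$-quadratically stable.
2. If $\gamma^2\mathcal L>1$, there is a system with product rate $\gamma$, whose coefficient matrix takes finitely many values, that is not $y$-quadratically stable.

*Proof:* 1) Define
$$(\mathcal TP)(y)=\int A(s)^TP(ys)A(s)\,\mu_y(ds).$$
Then $\|(\mathcal T^kI)(y)\|\le C^2\gamma^{2k}\sum_{y'}M^k(y,y')$. For $\lambda^2\in(\gamma^2\mathcal L,1)$, the series
$$P=\sum_{k\ge0}\lambda^{-2k}\mathcal T^kI\tag{15}$$
converges and satisfies $P\ge I$ and $\mathcal TP\le\lambda^2P$. Since $\mu_y\ge m_y$,
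$$E[A(\xi_k)^TP(y_{k+1})A(\xi_k)\mid\xi_{k-1},\xi_{k-2},\ldots]\le\lambda^2P(y_k)\quad\text{a.s.}$$
The state $x_k$ is determined by the conditioning variables, so (13) follows.

2) The construction has three steps.

*Step 1: Choice of walks.* Take $\mathcal B$ with $\gamma^2\rho(M_{\mathcal B})>1$. Regard each pair $e=(y,B)$ with $B\in\mathcal B$ and $m_y(B)>0$ as an edge from $y$ to $yB$. Let $d$ be the number of edges.

The number $m_y(B)$ is the supremum of $\Pr(\xi_0\in B\mid C)$ over product cylinders $C\subset\{y_0=y\}$ of positive probability in the past coordinates. Indeed, an upper bound valid for all these cylinders extends to all past events in $\{y_0=y\}$ by the monotone class theorem.

We can therefore choose, for each edge $e=(y,B)$, a cylinder
$$C_e=\{\xi_{-\ell}\in C_{e,1},\ldots,\xi_{-1}\in C_{e,\ell}\}\subset\{y_0=y\}$$
of positive probability, with a common $\ell\ge\max\{r,1\}$, so that the following holds. With the edge weights $p_e=\Pr(\xi_0\in B\mid C_e)$, the weighted adjacency matrix $M'$ satisfies $\gamma^2\rho(M')>1$.

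The weight of a walk is the product of its edge weights. The closed walks of length $L$ have total weight $\operatorname{tr}(M'^L)$, and $\limsup_L(\operatorname{tr}(M'^L))^{1/L}=\rho(M')$. Sort these walks by their initial vertex and by how often they use each edge. This gives at most $|\mathcal Y|(L+1)^d$ classes, and the weight is constant in each class.

Take a class of largest total weight, and discard at most half of it so that its size is a power of two. For a suitably large $L$, we obtain a set $\mathcal W$ of $J$ closed walks at one vertex $y_*$, each of weight $p$, such that
$$\gamma^{2L}Jp\ge1.\tag{16}$$
Denote the $i$th edge of $w\in\mathcal W$ by $e(w,i)=(y_{w,i},B_{w,i})$, with $y_{w,1}=y_{w,L+1}=y_*$. Distinct walks have distinct cell sequences $(B_{w,1},\ldots,B_{w,L})$. Since $J$ is a power of two, there is a Hadamard matrix $H$ indexed by $\mathcal W$. Its entries are $\pm1$ and $HH^T=JI$.

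*Step 2: The system.* Take a state space with the orthonormal basis
$$v_{w,i},\quad u_{w,i,j}\qquad(w\in\mathcal W,\ 1\le i\le L,\ 1\le j\le\ell).$$
Introduce the abbreviations
$$v_{w,L+1}=\sum_{w'}H_{w'w}v_{w',1},\qquad u_{w,i,\ell+1}=v_{w,i}.$$
Define $A=\gamma\hat A$ by
$$\hat A(s)v_{w,i}=1_{B_{w,i}}(s)\,v_{w,i+1},\qquad\hat A(s)u_{w,i,j}=1_{C_{e(w,i),j}}(s)\,u_{w,i,j+1}.$$

Apply any sequence of the matrices $\hat A(s)$ to a basis vector. It remains a basis vector until it becomes zero or some $v_{w,L+1}$. The latter is a combination of the $v_{w',1}$ with coefficients $\pm1$.

During the next $L$ steps, the component indexed by $w'$ survives only if the $L$ arguments follow the cell sequence of $w'$. At most one component does so. The result is thus zero or $\pm v_{w',L+1}$, and the argument repeats. The orbit of each basis vector therefore has norm at most $\sqrt J$. Hence $A$ has product rate $\gamma$.

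*Step 3: Failure of (13).* Suppose (13) holds, and take $x_0=u_{w,i,1}$. Then $x_\ell=\gamma^\ell v_{w,i}$ on the event $C_{e(w,i)}$ shifted forward by $\ell$, and $x_\ell=0$ off this event. On this event, $y_\ell=y_{w,i}$. Inequality (13) at $k=\ell$ therefore reads
$$\gamma^2p_{e(w,i)}\,v_{w,i+1}^TP(y_{w,i+1})v_{w,i+1}\le\lambda^2\,v_{w,i}^TP(y_{w,i})v_{w,i}.$$
Combining these inequalities for $i=1,\ldots,L$ gives
$$\gamma^{2L}p\,v_{w,L+1}^TP(y_*)v_{w,L+1}\le\lambda^{2L}\,v_{w,1}^TP(y_*)v_{w,1}.$$
Sum over $w$ and use
$$\sum_wv_{w,L+1}v_{w,L+1}^T=J\sum_wv_{w,1}v_{w,1}^T .$$
We obtain $\gamma^{2L}Jp\le\lambda^{2L}<1$, which contradicts (16). ∎

### C. Necessity of the i.i.d. Assumption

**Corollary 2.** Under Assumption 1, the following two conditions are equivalent.

1. Every bounded exponentially stable system, of any dimension, is $y$-quadratically stable.
2. The conditional distribution of $\xi_0$ given the past depends only on $y_0$.

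*Proof:* 1⇒2: If 2) fails, then $\mathcal L>1$ by Lemma 4. Theorem 3 with $\gamma$ close to one gives a counterexample to 1).

2⇒1: Here $\mu_y$ is the conditional distribution itself, and $(\mathcal T^kI)(y)=E[\Phi(0,k)^T\Phi(0,k)\mid y_0=y]$. This decays exponentially, so (15) converges for some $\lambda<1$ and gives (13). ∎

For a finite-valued stationary process, take $c$ to be the identity. Then Lyapunov matrices depending on the last $r$ modes are lossless exactly when the process is Markov of order at most $r$. The case $r=0$, together with Theorem 1, gives the announced converse.

**Corollary 3.** Under Assumption 1, asymptotic, exponential and quadratic stability are equivalent for all bounded systems, of all dimensions, if and only if $\xi$ is i.i.d.

## V. Conditions for Particular Classes of Processes

### A. Gaussian Autoregressive Processes

Let $\xi$ be the stationary solution of $\xi_{k+1}=G\xi_k+w_k$, where $\rho(G)<1$ and $w$ is an i.i.d. centered Gaussian process. After restricting to the support and changing coordinates, we may assume $E[\xi_0\xi_0^T]=I$. Put
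$$q=1+2\sum_{j\ge1}\|G^j\|.$$

We use the following inequality [15, Theorem 1]. Suppose $X_1,\ldots,X_k$ are standard Gaussian vectors that are jointly Gaussian with joint covariance at most $qI$. Then, for non-negative functions $f_i$,
$$E\Big[\prod_if_i(X_i)\Big]\le\prod_iE[f_i(X_i)^q]^{1/q}.\tag{17}$$

**Theorem 4.** For the above process, the following statements hold.

1. If $E[\|A(\xi_0)\|^{2q}]<\infty$, then Assumption 2 holds, and asymptotic and exponential stability are equivalent.
2. Let $\xi$ be scalar with $G=\alpha\ne0$, so that $q=(1+|\alpha|)/(1-|\alpha|)$. Then
$$A(s)=|\alpha|^{1/4}\exp\big(s^2/(4q)\big)$$
has finite moments of all orders below $2q$, and $z_k=(1+k/q)^{-1/2}$. This system is asymptotically but not exponentially stable.

*Proof:* 1) The covariance $T_k$ of $(\xi_0,\ldots,\xi_{k-1})$ has blocks of norm $\|G^{|i-j|}\|$, so $T_k\le qI$. By (17),
$$z_k(D)\le E[\|A(\xi_0)\|^{2q};\xi_0\in D]^{k/q}.$$
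Taking $D=\Xi$ gives Assumption 2, and letting $\pi(D)\to0$ gives $\rho_{\rm e}(A)=0$. Theorem 1 applies.

2) The assertion on the moments of $A$ is immediate. Since $A$ is even, replacing $\xi_k$ by $(-1)^k\xi_k$ lets us assume $\alpha>0$.

Let $k\ge2$. Then $\det T_k=(1-\alpha^2)^{k-1}$. The matrix $(1-\alpha^2)T_k^{-1}$ is tridiagonal, with diagonal $(1,1+\alpha^2,\ldots,1+\alpha^2,1)$ and off-diagonal entries $-\alpha$. Hence
$$T_k^{-1}-q^{-1}I=\frac\alpha{1-\alpha^2}\Delta_k,$$
where $\Delta_k$ is tridiagonal with diagonal $(2-\alpha,2,\ldots,2,2-\alpha)$ and off-diagonal entries $-1$.

This matrix is positive definite, and $\det\Delta_k=2(1-\alpha)+(k-1)(1-\alpha)^2$. It follows that
$$\det(I-T_k/q)=\alpha^k(1+k/q),$$
which also holds for $k=1$ by direct calculation. The Gaussian integral gives
$$z_k=\alpha^{k/2}\det(I-T_k/q)^{-1/2}=(1+k/q)^{-1/2}.\qquad∎$$

For $G=0$ we have $q=1$, and the moment condition is exactly that of [1]. For any stable $G$, the theorem covers all coefficient matrices that are polynomial in the noise. This includes state-multiplicative noise generated by a stable Gaussian ARMA model.

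### B. Reversible Chains

**Theorem 5.** Let $\xi$ be a stationary reversible Markov chain on a countable set, with every state of positive probability. Let $Q$ be its transition operator on $\ell^2(\pi)$. Then $\sigma$ is the essential spectral radius of $Q$. In particular, asymptotic and exponential stability are equivalent for all bounded systems if and only if $Q$ is compact.

*Proof:* Put $Q_D=1_DQ1_D$. This operator is self-adjoint and preserves non-negativity, and
$$\Pr(\xi_0,\ldots,\xi_k\in D)=\langle1_D,Q_D^k1_D\rangle\le\|Q_D\|^k.$$
For a bounded $f$ of unit $\ell^2(\pi)$ norm and $j\ge1$, Jensen's inequality gives
$$\|Q_Df\|^{2j}\le\langle f,Q_D^{2j}f\rangle\le\|f\|_\infty^2\langle1_D,Q_D^{2j}1_D\rangle.$$
Bounded functions are dense, so the upper limit in (3) equals $\|Q_D\|$.

Sufficiently rare sets avoid any given finite set, and complements of large finite sets are rare. Hence $\sigma=\inf_F\|Q_{F^c}\|$, where $F$ ranges over finite sets.

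The operator $Q-Q_{F^c}$ has finite rank. Also, $\|1_{F^c}U1_{F^c}\|\to0$ as $F\uparrow\Xi$ for every compact $U$. The infimum is therefore the essential norm of $Q$, which for a self-adjoint operator is its essential spectral radius. The last assertion follows from Corollary 1. ∎

## VI. Examples

### A. Correlated Sampling Intervals

The sampled-data example of [1] has the plant matrix
$$A_{\rm c}=\begin{bmatrix}-4&3&-8\\3&7&-6\\0&8&-2\end{bmatrix}.$$
Its characteristic polynomial is $s^3-s^2+5s+310$, whose roots have real parts below $3.61$. The sampling intervals there are independent, each equal to $0.01$ plus an exponential variable of mean $1/20$.

We keep this marginal distribution and introduce correlation by setting $h_k=0.01+\|\xi_k\|^2/40$. Here $\xi$ is the two-dimensional process of Section V-A with $G=\alpha I$. For any constant feedback gain, the closed-loop matrix satisfies $\|A(\xi_k)\|\le Ce^{3.61h_k}$.

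The moment condition of Theorem 4 thus holds if $7.22\,q<20$, and in particular for $|\alpha|\le0.46$. In this range, every constant gain that makes the sampled system asymptotically stable also makes it exponentially stable.

### B. Packet Losses and Queues

Let $\xi_k$ count the consecutive packet losses on a link with i.i.d. losses of probability $p\in(0,1)$. This chain is uniformly ergodic, because it jumps to $0$ with probability $1-p$ from every state.

Sufficiently rare sets exclude $0$, and $\Pr(\xi_0,\ldots,\xi_{k-1}\ge j)=p^{j+k-1}$ for $j\ge1$. Hence $\sigma=p$. By Theorem 2, the equivalence can fail once the coefficients depend on this counter and their bound exceeds $p^{-1/2}$. Fast mixing is therefore no substitute for $\sigma=0$.

Next, let $\xi_k\in\mathbf N_0$ be a queue length. It increases by one with probability $p\in(0,1/2)$, and otherwise decreases by one or stays at $0$. This chain is reversible. For $D=\{j,j+1,\ldots\}$ with $j\ge1$, the operator $Q_D$ is unitarily equivalent on $\ell^2(D,\pi)$ to $\sqrt{p(1-p)}$ times the adjacency operator of the half-line. Hence
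$$\sigma=2\sqrt{p(1-p)},$$
and $\pm\sigma$ are not eigenvalues of $Q_D$. For $p=0.4$, the threshold $\sigma^{-1/2}$ is only about $1.01$.

Take $j=1$ and $A=\sigma^{-1/2}1_D$. This describes a scalar plant that is reset whenever the queue is empty. By the spectral theorem,
$$z_k=\sigma^{-k}\langle1_D,Q_D^{k-1}1_D\rangle\to0,$$
whereas $\limsup_kz_k^{1/k}=1$ by the proof of Theorem 5. So the equivalence can fail at $a^2\sigma=1$.

This system is also determined by the binary stationary process $1_D(\xi_k)$, whose own persistence index is zero. The Markov hypothesis in Theorem 1 and Corollary 1 therefore cannot be dropped.

## VII. Conclusion

For stationary Markov processes and systems with finite second moments, we showed that growth on rare sets is the only obstruction to passing from asymptotic to exponential stability. This led to the threshold $a^2\sigma=1$ for bounded systems and to the optimal moment condition for scalar Gaussian first-order autoregressive noise. For arbitrary stationary processes, we obtained the threshold $\gamma^2\mathcal L=1$ for quadratic stability. It follows that the three stability notions agree for all bounded systems only in the i.i.d. case.

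We have not classified the behavior exactly at the two thresholds. For non-Markov processes, $\sigma=0$ is necessary but not sufficient for the first equivalence, and an exact condition remains open.

## References

[1] Y. Hosoe and T. Hagiwara, "Equivalent stability notions, Lyapunov inequality, and its application in discrete-time linear systems with stochastic dynamics determined by an i.i.d. process," *IEEE Trans. Autom. Control*, vol. 64, 2019; arXiv:1902.11200.

[2] K. Moussa, D. Peaucelle, Y. Hosoe, and M. Fiacchini, "Linear stochastic systems with i.i.d. uncertainties: Exact covariance characterization, stability analysis and state-feedback design," arXiv:2608.07028, 2026.

[3] Y. Ji, H. J. Chizeck, X. Feng, and K. A. Loparo, "Stability and control of discrete-time jump linear systems," *Control Theory Adv. Technol.*, vol. 7, 1991.

[4] O. L. V. Costa, M. D. Fragoso, and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

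[5] O. L. V. Costa and D. Z. Figueiredo, "Stochastic stability of jump discrete-time linear systems with Markov chain in a general Borel space," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[6] Y. Hosoe and T. Hagiwara, "On second-moment stability of discrete-time linear systems with general stochastic dynamics," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[7] O. Sarig, "Phase transitions for countable Markov shifts," *Commun. Math. Phys.*, vol. 217, 2001.

[8] G. Iommi, M. Todd, and A. Velozo, "Escape of entropy for countable Markov shifts," *Adv. Math.*, vol. 405, 2022.

[9] L. Wu, "Essential spectral radius for Markov semigroups (I): Discrete time case," *Probab. Theory Relat. Fields*, vol. 128, 2004.

[10] J. Glück, "Spectral gaps for hyperbounded operators," *Adv. Math.*, vol. 362, 2020.

[11] M. Aizenman and C. M. Newman, "Tree graph inequalities and critical behavior in percolation models," *J. Stat. Phys.*, vol. 36, 1984.

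[12] T. Ando and M.-H. Shih, "Simultaneous contractibility," *SIAM J. Matrix Anal. Appl.*, vol. 19, 1998.

[13] V. D. Blondel, Y. Nesterov, and J. Theys, "On the accuracy of the ellipsoid norm approximation of the joint spectral radius," *Linear Algebra Appl.*, vol. 394, 2005.

[14] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[15] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Adv. Math.*, vol. 280, 2015.
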